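\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Ec}{\mathcal E}
\newcommand{\St}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}

\title{Fundamental Limits of the Square Loss in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares is routinely fitted to non-Gaussian data, including class labels. Taheri, Pedarsani and Thrampoulidis showed that this can be almost harmless: for standard logistic data in the proportional regime, ridge regression is within about $0.3\%$ of every ridge-regularized convex estimator. We prove that the phenomenon does not depend on ridge regularization, on convexity, or on the proportional regime. Consider a generalized linear model with Gaussian features and a regular link, and let $1/\kappa$ be the classical fixed-dimensional efficiency of least squares. For \emph{every} estimator that uses $m$ samples, there is an estimator that sees only the empirical square loss of $(\kappa+\eps)m$ samples and is as accurate \emph{at every signal}, up to a factor $1+\eps$ and an additive term $C/m$. The constant $C$ does not depend on the dimension, and $\kappa$ cannot be lowered. Thus neither high dimension nor any structure of the signal can amplify the classical inefficiency of the square loss. The factor is $\kappa\approx1.003$ for standard logistic data and $\kappa=2$ for Laplace noise. For softmax data it tends to one as the number of classes grows. The proof lifts Stam's inequality from Fisher informations to entire statistical experiments.
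\end{abstract}

\section{Introduction}

How much is lost by training with the square loss when the data are not Gaussian? In fixed dimension the answer is classical. Least squares needs $\kappa$ times as many samples as maximum likelihood, where $1/\kappa$ is its Pitman efficiency \cite{vdV}. That calculation is local, and it does not apply in high dimensions. There, maximum likelihood is no longer optimal, good estimators exploit structure such as sparsity or low rank, and the best possible error can jump as the sample size grows. It is conceivable that some structure makes the right loss far more valuable than it is classically.

Taheri, Pedarsani and Thrampoulidis \cite{TPT} studied this question for convex losses with a ridge penalty, with sample size proportional to dimension. They bounded the gain over least squares by $2$ for Laplace noise, and by $1.003$ and $2.442$ for logistic data of signal strength $1$ and $10$. This paper asks whether such numbers are limits for all of statistics: \emph{Can any estimator, tailored to any class of signals in any dimension, gain more over the square loss than maximum likelihood gains classically?} We show that none can.

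\medskip\noindent\emph{Model.} The signal is a matrix $X$ in $\St_n:=\{X\in\R^{n\times k}:X^TX=I_k\}$. A \emph{link} is a family $P=(P_s)_{s\in\R^k}$ of distributions on $\R^p$. We observe independent pairs $(a_i,y_i)$ with $y_i\sim P_{X^Ta_i}$ given $a_i$. Linear and binary models have $k=p=1$, and then $X=x_0$ is a unit vector. Multiclass models have $k>1$. As in \cite{TPT}, the signal strength is known and is absorbed in the link.

\medskip\noindent\emph{Square-loss estimators.} We call an estimator a \emph{square-loss estimator} if it depends on the data only through
\begin{equation}\label{eq:gram}
\sum_i a_ia_i^T,\qquad \sum_i a_iy_i^T,\qquad \sum_i y_iy_i^T .
\end{equation}
For scalar labels, knowing \eqref{eq:gram} is the same as knowing the function $w\mapsto\sum_i(y_i-a_i^Tw)^2$. For one-hot labels, it is the same as knowing the square loss with an intercept. Least squares with any penalty, gradient descent on the square loss and Gaussian posterior means all belong to this class.

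Throughout, $S\sim\Nn(0,I_k)$ and $Y\sim P_S$ given $S$. The first assumption below is always in force.

\begin{ass}[Features]
The vectors $a_i$ are independent $\Nn(0,I_n)$.
\end{ass}
\begin{ass}[Regular link]\label{ass:reg}
(i) There is $L<\infty$ with $1+\chi^2(P_s\|P_{s'})\le e^{L\|s-s'\|^2}$ for all $s,s'$. (ii) For each $\phi\in C_c^\infty(\R^p)$, the map $s\mapsto\int\phi\,dP_s$ has bounded derivatives of all orders.
\end{ass}
\begin{ass}[Moments]\label{ass:mom}
$\E\|Y\|^4<\infty$, the matrix $\Sigma:=\E[YY^T]$ is invertible, and $0\prec Q\prec I_k$, where $\nu:=\E[SY^T]$ and $Q:=\nu\Sigma^{-1}\nu^T$.
\end{ass}

These cover Gaussian, Laplace, logistic and Student noise (with more than four degrees of freedom), and the logistic, probit and softmax links. Log-concavity is not required, and no relation between $m$ and $n$ is imposed. A known feature covariance is removed by whitening, and errors are then measured in prediction norm.

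\medskip\noindent\textbf{Overview of Contributions.}

\smallskip\noindent$\bullet$~~Every estimator that uses $m$ samples is matched, at all signals simultaneously, by a square-loss estimator that uses $(\kappa+\eps)m$ samples; see Theorem \ref{thm:main}. The guarantee is multiplicative, with a dimension-free remainder $C/m$.

\smallskip\noindent$\bullet$~~The factor $\kappa$ is optimal for every link; see Theorem \ref{thm:sharp}.

\smallskip\noindent$\bullet$~~Every regular link is dominated by Gaussian linear regression with the same Fisher information, and it dominates Gaussian linear regression with the same second moments; see Theorem \ref{thm:two}. Minimax bounds for Gaussian regression over any signal set therefore transfer to other links with their constants.

\smallskip\noindent$\bullet$~~We compute $\kappa$ for linear, binary and multiclass models, and extend the guarantee to correlation and classification error; see Sections \ref{sec:lin} and \ref{sec:bin}.

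\subsection{Prior Work}
Optimal losses in the proportional regime were derived in \cite{Bean,AG,TPT0,TPT,Aubin}, and sharp asymptotics for some non-convex losses in \cite{Vil}. The closest works are \cite{TPT0,TPT}. From them we take the idea of bounding the sub-optimality of least squares by Stam's inequality. They apply it to the fixed-point equations of a convex program. Bayes risks are known in the proportional regime for i.i.d.\ or Gaussian priors \cite{Barbier,Maillard}, and Stam's inequality can be applied to those formulas too. The resulting comparisons are averages over one prior and carry an additive error $o(1)$, so they say nothing about sparse or nonparametric rates. Zou and Reeves \cite{ZR} compare free energies of non-Gaussian models with those of moment-matched Gaussian models.

That least squares treats a nonlinear link as extra noise goes back to Brillinger \cite{Bri}. It was extended to the generalized Lasso in \cite{PV,TAH}. Those results analyze particular estimators and do not bound what others could gain. Huggins, Adams and Broderick \cite{HAB} proposed \eqref{eq:gram} as an approximate sufficient statistic for logistic regression, with guarantees based on polynomial approximation of the likelihood. Other comparisons of the square and logistic losses appear in \cite{ML,dAscoli,HB}.

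On the technical side, we use the less-noisy order of K\"orner and Marton \cite{KM} and its tensorization by replacing one sample at a time \cite{PW}. Evaluating the information in one new sample by a Gaussian approximation follows Reeves and Pfister \cite{RP}. Flattening a posterior with Gaussian side information follows \cite{Eldan,EM}. We also adapt Wolfowitz's variance proof of the strong converse \cite{Wol} and the usual analysis of exponential weights \cite{Zhang}. The main new work is to make every error term relative to the risk and independent of the dimension, and to pass from Gaussian data to \eqref{eq:gram} at a bounded cost in information.

\medskip\noindent\textbf{Notation.} $\|\cdot\|$ is the Euclidean or Frobenius norm, and $u_+=\max(u,0)$. We write $I(\cdot\,;\cdot)$ for mutual information and $\Ic(H)$ for the Fisher information for location of a real random variable $H$. The symbols $\E_X$ and $\Pro_X$ refer to data generated from the signal $X$. The \emph{Gaussian link} $\mathsf G_\Delta$ is $y=s+\Nn(0,\Delta)$. Constants $C$ may change from line to line. They depend on the links and on accuracy parameters such as $\eps$ and $\eta$, but never on $n$, $m$, the signal set or a prior.

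\section{General Links}\label{sec:gen}

\subsection{Background on Classical Efficiency}\label{sec:back}
Let $P$ be regular. Then $\KL(P_s\|P_{s'})\le L\|s-s'\|^2$, and each $P_s$ has a positive density $p_s$ with respect to $P_0$. The map $s\mapsto\sqrt{p_s}\in L^2(P_0)$ is Lipschitz, so it is differentiable at almost every $s$ by Rademacher's theorem for Hilbert-valued maps. Write its derivative as $\frac12\ell_s\sqrt{p_s}$. The \emph{score} and the \emph{Fisher information} of the link are
\[
\ell:=\ell_S(Y),\qquad J:=\E[\ell\ell^T].
\]
Under Assumption \ref{ass:mom}, a linear change of labels turns any link into a regression with uncorrelated noise:
\begin{equation}\label{eq:lin}
Q^{-1}\nu\Sigma^{-1}Y=S+Z,\qquad \E[ZS^T]=0,\qquad \Delta:=\E[ZZ^T]=Q^{-1}-I_k .
\end{equation}

Suppose both assumptions hold. We have $\E[\ell\mid S]=0$. Gaussian integration by parts gives $\E[\ell\phi(Y)]=\E[S\phi(Y)]$ for bounded $\phi$, and hence for all square-integrable $\phi$. Thus $\E[\ell Y^T]=\nu$. Since $\E[ZY^T]=\Delta\nu$,
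\begin{equation}\label{eq:proj}
\Delta^{-1}Z\ \text{ is the $L^2$ projection of $\ell$ on the span of the coordinates of $S$ and $Y$.}
\end{equation}
It follows that $J\succeq\Delta^{-1}$. The classical inefficiency of least squares, in its worst direction, is
\begin{equation}\label{eq:kappa}
\kappa:=\lambda_{\max}(J\Delta)\ \ge\ 1 .
\end{equation}

\subsection{Fundamental Limits of the Square Loss}
Let $\Kc\subseteq\St_n$ be any set and $r:\Kc\to[0,\infty)$ any function. We say that $m$ samples \emph{reach $r$ with probability $\eps$} if some estimator $\widehat X$ of these samples, possibly randomized, satisfies
\[
\Pro_X\big(\|\widehat X-X\|^2\le r(X)\big)\ge\eps\qquad\text{for all }X\in\Kc .
\]

\begin{thm}[The square loss is sufficient up to $\kappa$]\label{thm:main}
Let the link satisfy Assumptions \ref{ass:reg} and \ref{ass:mom}, and let $\eps\in(0,1)$. There is a constant $C$, depending only on the link and $\eps$, such that the following holds for all $n,m,\Kc,r$. If $m$ samples reach $r$ with probability $\eps$, then for every $m'\ge(\kappa+\eps)m$ there is a square-loss estimator $\widetilde X$ of $m'$ samples with
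\begin{equation}\label{eq:main}
\E_X\Big(\|\widetilde X-X\|^2-(1+\eps)\,r(X)\Big)_+\le\frac Cm\qquad\text{for all }X\in\Kc .
\end{equation}
\end{thm}

The competitor needs to succeed only occasionally. By Markov's inequality, every estimator reaches its own risk divided by $1-\eps$ with probability $\eps$. After adjusting $\eps$, this gives the next statement.

\begin{cor}[Domination of risk functions]\label{cor:risk}
Under the same assumptions, for every estimator $\widehat X$ of $m$ samples and every $m'\ge(\kappa+\eps)m$, there is a square-loss estimator $\widetilde X$ of $m'$ samples with
\[
\E_X\|\widetilde X-X\|^2\le(1+\eps)\,\E_X\|\widehat X-X\|^2+C/m\qquad\text{for all }X\in\St_n .
\]
\end{cor}

The same inequality then holds for all Bayes risks and all minimax risks. The remainder is of the order of the error in estimating a bounded number of parameters. It is negligible for errors of order $n/m$ when $n\to\infty$ at any speed, for sparse and low-rank rates, for nonparametric rates, and for the constant errors of the proportional regime.

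\begin{thm}[Optimality of $\kappa$]\label{thm:sharp}
Let the link satisfy Assumptions \ref{ass:reg} and \ref{ass:mom}. Let $0<R<\kappa$ and $0<\eps<\kappa/R-1$. For every $C$ there are $n,m,\Kc,r$ such that $m$ samples reach $r$ with probability $1/2$, but no square-loss estimator of $\lceil Rm\rceil$ samples satisfies \eqref{eq:main}.
\end{thm}

The example behind Theorem \ref{thm:sharp} is the classical local one. So the two theorems say that the classical regime is the worst case for the square loss. Theorem \ref{thm:main} is the case $P'=P$ of the following comparison.

\begin{thm}[Stam's inequality for experiments]\label{thm:two}
Let $P$ satisfy Assumption \ref{ass:reg}, with Fisher information $J$. Let $P'$ be a link with the same $k$ that satisfies Assumption \ref{ass:mom}, with noise matrix $\Delta$ as in \eqref{eq:lin}. Put $\kappa=\max\{1,\lambda_{\max}(J\Delta)\}$. For every $\eps\in(0,1)$ there is $C=C(P,P',\eps)$ with the following property. If $m$ samples of $P$ reach $r$ with probability $\eps$ and $m'\ge(\kappa+\eps)m$, then a square-loss estimator of $m'$ samples of $P'$ satisfies \eqref{eq:main}.
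\end{thm}

The proof has three steps. Section \ref{app:one} shows that one sample of $P$ carries less information about any auxiliary variable than one suitable Gaussian sample, provided the posterior covariance has no large eigenvalue. Section \ref{app:many} enforces this proviso with weak Gaussian side information, replaces the samples one at a time, and obtains a dominating estimator for Gaussian data. Section \ref{app:sq} shows that \eqref{eq:gram} can generate a data set at bounded distance from a Gaussian one. Adding noise to it produces candidate estimates, and a small held-out block selects among them.

\section{Linear Models}\label{sec:lin}
Let $y_i=a_i^Tx_0+z_i$, where the noise $Z$ is independent of the features and has mean zero and finite fourth moment. Assume the link is regular. This holds if $Z$ is Gaussian or has a Lipschitz log-density (Section \ref{app:ex}). Here $J=\Ic(Z)$ and $\Delta=\E[Z^2]$, so
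\[
\kappa=\Ic(Z)\,\E[Z^2].
\]
This quantity bounds the sub-optimality of ridge regression in \cite[Section 2.3]{TPT}. By Theorems \ref{thm:main} and \ref{thm:sharp}, it is the exact price in samples of the square loss against all estimators.

Let $\mathfrak M_Z(\Kc,m)$ be the minimax squared error over $\Kc$ with noise $Z$. Applying Theorem \ref{thm:two} first with $P'$ Gaussian and then with $P$ Gaussian gives two-sided bounds.

\begin{cor}[Gaussian bounds for every signal set]
For all $n$, $\Kc\subseteq\St_n$ and $m'\ge(1+\eps)m$,
\begin{align*}
\mathfrak M_{\Nn(0,1/\Ic(Z))}(\Kc,m')&\le(1+\eps)\,\mathfrak M_Z(\Kc,m)+C/m,\\
\mathfrak M_Z(\Kc,m')&\le(1+\eps)\,\mathfrak M_{\Nn(0,\E[Z^2])}(\Kc,m)+C/m .
\end{align*}
\end{cor}

The closed-form lower bound of \cite[Corollary 2.1]{TPT} is the optimal ridge error under Gaussian noise of variance $1/\Ic(Z)$. The first inequality shows that the same substitution is valid for all estimators and all signal sets.

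\section{Binary and Multiclass Models}\label{sec:bin}

\subsection{The Sub-optimality Gap in Binary Models}
Let $y\in\{\pm1\}$ with $P_s(y=1)=f(s)$, and let Assumptions \ref{ass:reg} and \ref{ass:mom} hold. Then
\[
\kappa=\frac{1-\nu^2}{\nu^2}\;\E\bigg[\frac{f'(S)^2}{f(S)(1-f(S))}\bigg],\qquad \nu=\E[SY].
\]
When $f(-s)=1-f(s)$, the expectation equals $\Ic(SY)-1$, so $\kappa$ involves the same Fisher information as the bounds of \cite{TPT}. Let $\varsigma(u)=1/(1+e^{-u})$. For the logistic link $f(s)=\varsigma(\gamma s)$ we have $J=\gamma^2c_\gamma$ and $\nu=2\gamma c_\gamma$, where $c_\gamma=\E\,\varsigma'(\gamma S)$. Hence
\begin{equation}\label{eq:logit}
\kappa=\frac{1-4\gamma^2c_\gamma^2}{4c_\gamma}.
\end{equation}

The guarantee extends to the usual performance measures for binary data. Put $\operatorname{corr}(w)=|w^Tx_0|/\|w\|$, with $\operatorname{corr}(0)=0$. Let $\Ec(w)$ be the probability that $\operatorname{sign}(a^Tw)\ne y$ on a fresh sample, and let $\Ec_0=\Ec(x_0)$.

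\begin{cor}[Correlation and classification error]\label{cor:bin}
Let $\widehat w$ be any estimator of $m$ samples, and let $m'\ge(\kappa+\eps)m$.

(a) There is a square-loss estimator $\widetilde w$ of $m'$ samples such that, for all $x_0$,
\[
\E[1-\operatorname{corr}(\widetilde w)^2]\le(1+\eps)\,\E[1-\operatorname{corr}(\widehat w)^2]+C/m .
\]

(b) Let the link be logistic or probit. Suppose that for each $x_0\in\Kc$ we have $\Ec(\widehat w)\le\Ec_0+u(x_0)$ with probability at least $\eps$, where $\Ec_0+u(x_0)\le\frac12-\eps$. Then there is a square-loss estimator $\widetilde w$ of $m'$ samples such that, for all $x_0\in\Kc$,
\[
\E\,\Ec(\widetilde w)\le\Ec_0+(1+\eps)\,u(x_0)+C/m .
\]
\end{cor}

The proof is in Section \ref{app:ex}.

\subsection{The Sub-optimality Gap in Multiclass Models}
Consider $K=k+1$ classes with one-hot labels and class probabilities $q(s)=\operatorname{softmax}(\gamma Fs)$. Here the columns of $F\in\R^{K\times k}$ are an orthonormal basis of $\mathbf 1^\perp$. This is the softmax model with orthogonal class vectors of length $\gamma$, after centering the logits.

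\begin{cor}[Square loss on softmax data]\label{cor:multi}
Let $c=(1-\E\|q(S)\|^2)/(K-1)$. Theorems \ref{thm:main} and \ref{thm:sharp} hold with
\[
\kappa=\frac{1-K\gamma^2c^2}{Kc}.
\]
If $K>e^{2\gamma^2}$, then $\kappa\le(K-1)/(K-e^{2\gamma^2})$.
\end{cor}

So at fixed signal strength, the fraction of samples that cross-entropy or any other method can save tends to zero as $K$ grows. The constant $C$ depends on $K$.

\section{Numerical Values}
Table \ref{tab} lists $\kappa$ for common models. The logistic entries come from \eqref{eq:logit} by one-dimensional quadrature. The values $2$, $1.003$ and $2.442$ coincide with the bounds on error ratios reported in \cite{TPT}. For example, on logistic data with $\gamma=1$, any method for any structured signal is matched, in the sense of Corollary \ref{cor:risk}, from the square loss of $0.4\%$ more samples.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
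\toprule
Linear model, noise & Gaussian & Logistic & Student $t_5$ & Laplace\\
$\kappa$ & $1$ & $\pi^2/9$ & $5/4$ & $2$\\
\midrule
Logistic model, strength & $\gamma=1$ & $\gamma=2$ & $\gamma=5$ & $\gamma=10$\\
$\kappa$ & $1.003$ & $1.045$ & $1.448$ & $2.442$\\
\bottomrule
\end{tabular}
\caption{The price in samples of the square loss, over all dimensions and signal sets.}\label{tab}
\end{table}

\section{Conclusion and Future Work}
For regular links and Gaussian features, the empirical square loss keeps at least a fraction $1/\kappa$ of the value of the data for estimating the signal, whatever the dimension or structure. The result is information-theoretic. The dominating estimator comes from a minimax argument, and we do not show that it is efficiently computable or that it minimizes a penalized square loss. The constant $C$ is not explicit. It would be interesting to know whether an efficient competitor can always be matched efficiently, and what survives for unknown signal strength or non-Gaussian features.

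\appendix

\section{Useful Facts}
In Sections A--C, priors on $\St_n$ have finite support. For a prior $\pi$, let $\langle\cdot\rangle$ denote averaging over independent draws from $\pi$, and put
\[
\bar X=\langle X\rangle,\qquad V=I_k-\bar X^T\bar X,\qquad M=\tr V=\langle\|X-\bar X\|^2\rangle,\qquad \beta=\|\Cov_\pi(X)\|_{\rm op}.
\]
Here $\Cov_\pi(X)$ is the $nk\times nk$ covariance matrix, and $0\preceq V\preceq I_k$. If $W$ is a fixed $n\times k$ matrix with columns of norm at most one, each entry of $W^TX$ has variance at most $\beta$. Writing $X_1^TX_2-\bar X^T\bar X=X_1^T(X_2-\bar X)+(X_1-\bar X)^T\bar X$, a sum of two uncorrelated terms, we get
\begin{equation}\label{eq:overlap}
\langle\|\bar X^T(X-\bar X)\|^2\rangle\le k^2\beta,\qquad \langle\|X_1^TX_2-\bar X^T\bar X\|^2\rangle\le2k^2\beta .
\end{equation}

\subsection{On Gaussian Vectors}
Let $u$ be smooth with bounded derivatives. On the positive semidefinite cone, the map $\Gamma\mapsto\E u(\Nn(0,\Gamma))$ has gradient $\frac12\E\nabla^2u(\Nn(0,\Gamma))$. We call this the heat equation.

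Let $(S_1,S_2)$ be a centered Gaussian pair with fixed marginals and cross-covariance $R$, and put $h(R)=\E[u(S_1)v(S_2)]$. By the heat equation, the second derivatives of $h$ on the convex set of admissible $R$ are bounded in terms of those of $u$ and $v$. So for random admissible $R$,
\begin{equation}\label{eq:price}
|\E h(R)-h(\E R)|\le C\,\E\|R-\E R\|^2 .
\end{equation}

Call $(S,S')$ a \emph{standard pair} if its law is a mixture of centered Gaussian laws with both marginals $\Nn(0,I_k)$. A centered Gaussian vector $G$ satisfies $\E\|G\|^4\le3(\E\|G\|^2)^2$. Hence a standard pair satisfies
\begin{equation}\label{eq:four}
\E\|S-S'\|^4\le12k\,\E\|S-S'\|^2 .
\end{equation}

\subsection{On the Gaussian Channel}
Let $X\sim\pi$, let $\Dc$ be any data, and let $U_s=sX+B_s$, where $B$ is an independent standard Brownian motion in $\R^{n\times k}$. The value $U_s$ is sufficient for the path up to time $s$. Let $M_\Dc(s)$ be the minimum mean squared error of $X$ given $(\Dc,U_s)$. Then \cite{GSV,PP}
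\begin{equation}\label{eq:immse}
I(X;U_s\mid\Dc)=\frac12\int_0^sM_\Dc(u)\,du,\qquad M_\Dc'(s)=-\E\|\Cov(X\mid\Dc,U_s)\|^2 .
\end{equation}

\subsection{On Regular Links}
\begin{lem}\label{lem:reg}
Let $(a,y)$ be one sample of a regular link, with $X\sim\pi$.

(a) The minimum mean squared error of $X$ given $(a,y)$ is at least $e^{-4kL}M$.

(b) The variable $\Lambda=\log\big(p_{X^Ta}(y)/\langle p_{X'^Ta}(y)\rangle\big)$, with the average taken over $X'$, satisfies $\E\Lambda^2\le CM$.
\end{lem}
\begin{proof}
(a) Let $f_X$ be the joint density of $(a,y)$ and $\bar f=\langle f_X\rangle$. The error equals $\frac12\langle\|X_1-X_2\|^2\int f_{X_1}f_{X_2}/\bar f\rangle$. By Cauchy--Schwarz and Jensen,
\[
\int f_{X_1}f_{X_2}/\bar f\ge\Big(\int\sqrt{f_{X_1}f_{X_2}}\Big)^2\ge e^{-\KL(f_{X_1}\|f_{X_2})}\ge e^{-4kL}.
\]

(b) Put $\lambda=\log(p_s/p_{s'})(y)$ with $s=X^Ta$ and $s'=X'^Ta$. By Jensen, $\Lambda\le\langle\lambda\rangle$, so $\E\Lambda\le2LM$. Since $\E e^{-\Lambda}=1$, we have $\E(-\Lambda)_+^2\le2\E[e^{-\Lambda}-1+\Lambda]\le4LM$.

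For the positive part, fix $s,s'$ and put $\delta=L\|s-s'\|^2$. Under $P_s$ we have $\E\lambda\ge0$ and $\E e^\lambda\le e^\delta$. If $\delta\le1$, then $\E\lambda_+^2\le2\E[e^\lambda-1-\lambda]\le4\delta$. If $\delta>1$, the bound $\Pro(\lambda>\delta+u)\le e^{-u}$ gives $\E\lambda_+^2\le5\delta^2$. Now use $\Lambda_+^2\le\langle\lambda_+^2\rangle$ and \eqref{eq:four}.
\end{proof}

\section{Comparing One Sample}\label{app:one}

\subsection{Reduction to Finitely Many Labels}
\begin{lem}\label{lem:coarse}
Let $P$ be regular and $\eta>0$. There is a Markov kernel $y\mapsto y'$ into a finite set with the following properties.

(a) The probabilities $q_j(s)=\Pro(y'=j\mid s)$ are bounded away from zero and have bounded derivatives of all orders. The Fisher information of this link is at most $J$.

(b) Let $(S,W)$ be such that two conditionally independent copies $S,S'$ given $W$ form a standard pair. If $y\sim P_S$ given $(S,W)$, then
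\[
0\le I(S;y\mid W)-I(S;y'\mid W)\le\tfrac\eta2\,\E\|S-S'\|^2 .
\]
\end{lem}
\begin{proof}
Fix a sequence $\chi_1,\chi_2,\ldots\in C_c^\infty(\R^p)$ with $|\chi_i|\le\frac14$ that separates points and repeats each of its members infinitely often. Given $y$, draw independent bits with means $\frac12+\chi_i(y)$. Let $y^N$ be the first $N$ bits, with law $P_s^N$. Its probabilities are at least $4^{-N}$ and are smooth by Assumption \ref{ass:reg}(ii). Its score is $\E[\ell\mid S,y^N]$. So (a) holds for every $N$. By the law of large numbers, the infinite bit sequence determines $y$ almost surely. Put
\[
\delta_N(s,s')=\KL(P_s\|P_{s'})-\KL(P_s^N\|P_{s'}^N)\in[0,L\|s-s'\|^2].
\]

Fix $b<\infty$ and a point $s'$ at which $\sqrt{p_s}$ is differentiable. For $0<u\le b$ and unit vectors $v$, define
\[
F(u,v)=u^{-2}\KL(P_{s'+uv}\|P_{s'}),\qquad F(0,v)=\tfrac12\E_{P_{s'}}(v^T\ell_{s'})^2 .
\]
We claim that $F$ is continuous. The divergence is $\E_{P_{s'}}h(\varrho)$, where $\varrho=p_{s'+uv}/p_{s'}$ and $h(x)=x\log x-x+1$. The ratio $\varrho$ is continuous in $L^1$ and bounded in $L^2$, which gives continuity at $u>0$. As $(u,v)\to(0,v_0)$, we have $(\sqrt\varrho-1)/u\to v_0^T\ell_{s'}/2$ in $L^2$. For fixed $x_1>1$, the function $h(x)/(\sqrt x-1)^2$ is bounded on $[0,x_1]$ and tends to $2$ at $x=1$. So the event $\{\varrho\le x_1\}$ contributes $F(0,v_0)$ in the limit. Its complement contributes at most
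\[
\frac{e^{Lu^2}-1}{u^2}\,\sup_{x>x_1}\frac{h(x)}{(x-1)^2},
\]
which is small for large $x_1$. This proves the claim.

The corresponding functions $F_N$ for $P^N$ are continuous. They increase pointwise to $F$, by data processing and martingale convergence. By Dini's theorem,
\[
e_N(s'):=\sup_{0<\|s-s'\|\le b}\frac{\delta_N(s,s')}{\|s-s'\|^2}\longrightarrow0
\]
for almost every $s'$. Also $e_N\le L$. Consider a Gaussian standard pair, and split according to whether $\|S-S'\|\le b$. Cauchy--Schwarz and \eqref{eq:four} give
\[
\E\delta_N(S,S')\le\Big(\sqrt{3\,\E e_N(S')^2}+12kL/b^2\Big)\,\E\|S-S'\|^2 .
\]
Choose $b$ and then $N$ so that the bracket is at most $\eta/2$, and set $y'=y^N$. The bound extends to mixtures.

Finally, the difference in (b) equals $I(S;y\mid y',W)$. Given $W$, we may bound it by using the conditional law of $y$ given $y'$ under any $P_{s'}$ as a reference. By the chain rule for divergence, this bound is $\E[\delta_N(S,s')\mid W]$. Average over $s'=S'$.
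\end{proof}

\subsection{The Information in One Sample}
For $0\preceq V\preceq I_k$, write $S=\omega+\xi$ with independent $\omega\sim\Nn(0,I_k-V)$ and $\xi\sim\Nn(0,V)$. Define $i_P(V)=I(S;Y\mid\omega)$. For a prior $\pi$, define $I_P(\pi)=I(X;y\mid a)$.

\begin{lem}\label{lem:info}
Let $P$ be regular and $\eta>0$. There are a constant $C$ and a function $i$ with bounded second derivatives on $\{0\preceq V\preceq I_k\}$ such that:

(a) $|i_P(V)-i(V)|\le\eta\tr V$ for all $V$;

(b) $|I_P(\pi)-i(V)|\le\eta M+C\beta$ for all $n$ and all priors $\pi$;

(c) $\nabla i(V)\preceq\frac12(V+\Delta_1)^{-1}$ whenever $\Delta_1\succ0$ and $J\preceq\Delta_1^{-1}$.
\end{lem}
\begin{proof}
Take $y'$ from Lemma \ref{lem:coarse} and put $i(V)=I(S;y'\mid\omega)$. With $\Phi(x)=x\log x$ and $g_j(\omega)=\E_\xi q_j(\omega+\xi)$,
\begin{equation}\label{eq:iV}
i(V)=\sum_j\big(\E\Phi(q_j(S))-\E\Phi(g_j(\omega))\big).
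\end{equation}
By the heat equation, $i$ has bounded second derivatives. Part (a) is Lemma \ref{lem:coarse}(b) with $W=\omega$.

(b) Lemma \ref{lem:coarse}(b) with $W=a$ gives $|I_P(\pi)-I(X;y'\mid a)|\le\eta M$. Realize $\omega=\bar X^Ta$. The information $I(X;y'\mid a)$ is given by \eqref{eq:iV} with $G_j:=g_j(\omega)$ replaced by $F_j:=\langle q_j(X^Ta)\rangle$. Both variables are bounded away from zero, so
\[
|\E\Phi(F_j)-\E\Phi(G_j)|\le|\E[\Phi'(G_j)(F_j-G_j)]|+C\,\E(F_j-G_j)^2 .
\]
For fixed $X$, the pair $(\omega,X^Ta)$ has cross-covariance $\bar X^TX$. Its average over $X$ is $I_k-V$, which is the cross-covariance of $(\omega,\omega+\xi)$. By \eqref{eq:price} and \eqref{eq:overlap},
\[
|\E[\Phi'(G_j)(F_j-G_j)]|\le C\beta,\qquad |\E[G_j(F_j-G_j)]|\le C\beta .
\]
Likewise, $(X_1^Ta,X_2^Ta)$ has cross-covariance $X_1^TX_2$. Its average is the cross-covariance of $(\omega+\xi,\omega+\xi')$, where $\xi'$ is an independent copy of $\xi$. Hence $|\E F_j^2-\E G_j^2|\le C\beta$. These bounds give $\E(F_j-G_j)^2\le C\beta$, and (b) follows.

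(c) Differentiating \eqref{eq:iV} with the heat equation gives
\[
\nabla i(V)=\frac12\sum_j\E\big[\nabla^2(\Phi\circ g_j)-\Phi'(g_j)\nabla^2g_j\big]=\frac12\sum_j\E\frac{\nabla g_j\nabla g_j^T}{g_j}=\frac12\E[\zeta\zeta^T],
\]
where $\zeta=\nabla\log g_{y'}(\omega)$. We now follow Blachman's proof of Stam's inequality \cite{Bla}. Let $\ell'=\nabla\log q_{y'}(S)$. Then $\E[\ell'\mid y',\omega]=\zeta$, and Gaussian integration by parts gives $\E[\xi\mid y',\omega]=V\zeta$. Thus
\[
(V+\Delta_1)\zeta=\E[\xi+\Delta_1\ell'\mid y',\omega].
\]
The vectors $\xi$ and $\ell'$ are uncorrelated, and $\E[\ell'\ell'^T]\preceq\Delta_1^{-1}$. So the right side has second-moment matrix at most $V+\Delta_1$, which proves (c).
\end{proof}

\subsection{An Approximate Less-Noisy Inequality}
Let $U$ be any variable jointly distributed with $X\sim\pi$. Write $\pi_U,\bar X_U,V_U,\beta_U$ for the posterior given $U$ and its parameters, and put $M_+=\E\tr V_U$. Let $(a,y)$ be a fresh sample of $P$ and $(a,y^{\mathsf G})$ a fresh sample of $\mathsf G_\Delta$.

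\begin{propo}\label{prop:one}
Let $P$ be regular, $\Delta\succ0$ and $J\prec\Delta^{-1}$. There is $c>0$ such that for every $\eta>0$ there is $C$ with
\[
I(U;y\mid a)-I(U;y^{\mathsf G}\mid a)\le-c\,(M-M_+)+\eta M+C(\beta+\E\beta_U)
\]
for all $n$, $\pi$ and $U$.
\end{propo}
\begin{proof}
By the chain rule, $I(U;y\mid a)=I_P(\pi)-\E I_P(\pi_U)$, and similarly for $\mathsf G_\Delta$. The Gaussian link is regular, and $i_{\mathsf G_\Delta}(V)=\frac12\log\det(I_k+\Delta^{-1}V)$. Take $i$ from Lemma \ref{lem:info} for $P$, and put $\phi=i_{\mathsf G_\Delta}-i$. Apply the lemma to both links, and use $M_+\le M$. The left side of the claim is then at most
\begin{equation}\label{eq:phi}
\E\phi(V_U)-\phi(V)+6\eta M+C(\beta+\E\beta_U).
\end{equation}
Fix $\Delta_1\succ\Delta$ with $J\preceq\Delta_1^{-1}$. By Lemma \ref{lem:info}(c) and compactness,
\[
\nabla\phi(V)\succeq\tfrac12\big[(V+\Delta)^{-1}-(V+\Delta_1)^{-1}\big]\succeq cI_k,
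\]
where $c>0$ does not depend on $\eta$.

Put $W=\bar X_U-\bar X$ and $R=\bar X^TW+W^T\bar X$, so that $V-V_U=W^TW+R$. We have $\E\|W\|^2=M-M_+$ and $\E R=0$. By Jensen and \eqref{eq:overlap}, $\E\|R\|^2\le4k^2\beta$. Let $H$ be the average of $\nabla\phi$ on the segment from $V_U$ to $V$. Then $H\succeq cI_k$ and $\|H-\nabla\phi(V)\|\le C(\|W\|^2+\|R\|)$. Therefore
\[
\phi(V)-\phi(V_U)=\tr\big(H(W^TW+R)\big)\ge c\|W\|^2+\tr(\nabla\phi(V)R)-C(\|W\|^2+\|R\|)\|R\| .
\]
Since $\|W\|\le2\sqrt k$, the subtracted term is at most $\eta\|W\|^2+C\|R\|^2$. Take expectations, insert the result in \eqref{eq:phi}, and rescale $\eta$.
\end{proof}

\section{Comparing Many Samples}\label{app:many}

\begin{propo}[Domination by Gaussian data]\label{prop:many}
Let $P$ be regular, $\Delta\succ0$, $J\prec\Delta^{-1}$ and $\eps\in(0,1)$. Suppose $m$ samples of $P$ reach $r$ with probability $\eps$, and let $t\ge\eps m$. Then there is an estimator $X^{\mathsf G}$, based on $m$ samples of $\mathsf G_\Delta$ and on $U_{3t}$, such that $\|X^{\mathsf G}\|\le\sqrt k$ and
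\[
\E_X\|X^{\mathsf G}-X\|^2\le(1+\eps)^2r(X)+C/m\qquad\text{for all }X\in\Kc .
\]
\end{propo}

Fix a finitely supported prior on $\Kc$ and put $\bar r=\E r(X)$. For data $\Dc$ and $s\ge0$, write $U=U_{s+t}-U_s$ and
\[
\psi_\Dc(s):=I(X;U\mid\Dc,U_s)=\frac12\int_s^{s+t}M_\Dc(u)\,du .
\]
This function is non-increasing, and $\psi_\Dc(s)\ge\frac t2M_\Dc(s+t)$.

\subsection{From Occasional Success to an Information Bound}
\begin{lem}\label{lem:boost}
If $\Dc$ consists of the $m$ samples of $P$, then $\psi_\Dc(t)\le(1+\eps)\frac t2\bar r+C$.
\end{lem}
\begin{proof}
We drop the subscript $\Dc$. Fix $s$. Let $\widehat X$ be the given estimator and $\mathcal G=\{\|\widehat X-X\|^2\le r(X)\}$. Let $p(\cdot\mid W)$ be the density of $\Nn(tW,tI)$, and put
\[
\imath=\log\frac{p(U\mid X)}{p(U\mid\Dc,U_s)},\qquad \imath'=\log\frac{p(U\mid X)}{p(U\mid\widehat X)},\qquad h=\E[\imath\mid X,\Dc].
\]
Then $\psi(s)=\E h$, $\E e^{\imath-\imath'}=1$, and $\E[\imath'\mid X,\Dc,\widehat X]=\frac t2\|\widehat X-X\|^2$. Since $\imath\le\imath'+e^{\imath-\imath'}$ and $\Pro(\mathcal G\mid X)\ge\eps$,
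\[
\E[h\mid X,\mathcal G]\le\tfrac t2r(X)+\eps^{-1}\E[e^{\imath-\imath'}\mid X].
\]
By Cauchy--Schwarz, $\E[h\mid X]-\E[h\mid X,\mathcal G]\le\sqrt{\Var(h\mid X)/\eps}$. With $b=\frac t2\bar r+\eps^{-1}$, we obtain
\begin{equation}\label{eq:wolf}
(\psi(s)-b)_+^2\le\eps^{-1}\,\E\Var(h\mid X).
\end{equation}

Let $\Dc^\circ$ be $\Dc$ without its $j$th sample, and let $\imath_j$ be $\imath$ computed from $\Dc^\circ$. Bayes' rule gives $\imath-\imath_j=\Lambda_{s+t}-\Lambda_s$, where
\[
\Lambda_u=\log\frac{p_{X^Ta_j}(y_j)}{p(y_j\mid a_j,\Dc^\circ,U_u)} .
\]
Apply Lemma \ref{lem:reg} to the posteriors given $(\Dc^\circ,U_u)$. It yields $\E(\imath-\imath_j)^2\le CM_{\Dc^\circ}(s)\le CM(s)$. The samples are independent given $X$, so the Efron--Stein inequality gives $\E\Var(h\mid X)\le CmM(s)$. Moreover,
\[
M(s)=-2\psi'(s)+M(s+t)\le-2\psi'(s)+2\psi(s)/t .
\]
As $m\le t/\eps$, \eqref{eq:wolf} becomes $(\psi-b)_+^2\le C_1(\psi-t\psi')$ for a constant $C_1$.

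If $(\psi(s)-b)_+^2\le2C_1\psi(s)$ for some $s\in[0,t]$, then $\psi(t)\le\psi(s)\le(1+\eps)b+C$. Otherwise $\psi>b$ and $-t\psi'\ge(\psi-b)^2/(2C_1)$ on all of $[0,t]$. Integrating the derivative of $1/(\psi-b)$ then gives $\psi(t)\le b+2C_1$.
\end{proof}

\subsection{Replacing the Samples}
Let $\Dc_j$ consist of $j$ samples of $\mathsf G_\Delta$ followed by $m-j$ samples of $P$. For a function $g$, define the weighted average
\[
[g]=\int_t^{2t}g(s)\,w'(s)\,ds,\qquad w(s)=(s-t)^2/t^2,
\]
and put $\Psi_j=[\psi_{\Dc_j}]$. Let $g\ge0$ be non-increasing and continuously differentiable. Cauchy--Schwarz and integration by parts give
\begin{equation}\label{eq:pin}
\big[\sqrt{-g'}\,\big]^2\le\int_t^{2t}(-g')\,w\cdot\int_t^{2t}\frac{w'^2}{w}\le\frac{4\,[g]}t .
\end{equation}

\begin{lem}\label{lem:swap}
$\Psi_m\le(1+\eps)\Psi_0+C$.
\end{lem}
\begin{proof}
Let $\Dc^\circ$ be the $m-1$ samples shared by $\Dc_{j-1}$ and $\Dc_j$. Put $g(s)=M_{\Dc^\circ}(s)$ and $g_1(s)=g(s+t)$. By the chain rule, adding a sample $(a,y)$ to $\Dc^\circ$ lowers $\psi$ by $I(U;y\mid a,\Dc^\circ,U_s)$. Apply Proposition \ref{prop:one} to the posterior given $(\Dc^\circ,U_s)$, and bound operator norms using \eqref{eq:immse}. This gives
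\[
\psi_{\Dc_j}-\psi_{\Dc_{j-1}}\le-c(g-g_1)+\eta g+C\Big(\sqrt{-g'}+\sqrt{-g_1'}\Big).
\]
By \eqref{eq:pin}, the weighted average of the last term is at most $4C\sqrt{[g]/t}\le\eta[g]+4C^2/(\eta t)$. If $2\eta\le c$, it follows that
\[
\Psi_j-\Psi_{j-1}\le-c([g]-[g_1])+2\eta[g]+C/t\le2\eta[g_1]+C/t .
\]
By Lemma \ref{lem:reg}(a), $g_1(s)\le e^{4kL}M_{\Dc_{j-1}}(s+t)\le\frac2te^{4kL}\psi_{\Dc_{j-1}}(s)$. Hence
\[
\Psi_j\le\big(1+4\eta e^{4kL}/t\big)\Psi_{j-1}+C/t .
\]
Iterating over $m\le t/\eps$ steps gives $\Psi_m\le\exp(4\eta e^{4kL}/\eps)(\Psi_0+C/\eps)$. Choose $\eta$ so that the exponential is at most $1+\eps$.
\end{proof}

\subsection{Completing the Proof of Proposition \ref{prop:many}}
We have $\Psi_0\le\psi_{\Dc_0}(t)$ and $\Psi_m\ge\frac t2M_{\Dc_m}(3t)$. So Lemmas \ref{lem:boost} and \ref{lem:swap} give
\begin{equation}\label{eq:bayes}
M_{\Dc_m}(3t)\le(1+\eps)^2\bar r+C/m
\end{equation}
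for every finitely supported prior on $\Kc$, with one constant $C$.

Under every $X$, the pair $(\Dc_m,U_{3t})$ has a Lebesgue density. The estimators with values in the ball of radius $\sqrt k$ form a convex, weak-$*$ compact subset of $L^\infty$, which contains all posterior means. On this set, the risk at each $X$ is convex and weak-$*$ lower semicontinuous. For a finite $\Kc_0\subseteq\Kc$, Sion's minimax theorem and \eqref{eq:bayes} give an estimator that satisfies the claimed bound at all $X\in\Kc_0$. Thus the closed sets of estimators satisfying the bound at individual points of $\Kc$ have the finite intersection property. By compactness they have a common element. \qed

\section{From Gaussian Data to the Square Loss: Proof of Theorem \ref{thm:two}}\label{app:sq}
In this section, the labels of $P'$ are transformed as in \eqref{eq:lin}. The statistics \eqref{eq:gram} of the transformed data are functions of the original ones. Put $\sigma^2=\|\Delta\|_{\rm op}+2$.

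\subsection{Simulating Nearly Gaussian Data}
\begin{lem}\label{lem:sim}
Let $m_1+2N\le m'$, $N\ge\eps m'$ and $m'\ge2k$. From the statistics \eqref{eq:gram} of $m'$ samples of $P'$ and independent randomness, one can generate $D\in\R^{m_1\times(n+k)}$ and $T_1,T_2\in\R^{n\times k}$ as follows. For each $X$ they can be coupled with variables $D^*,T_1^*,T_2^*$ such that:

(a) the rows of $D^*$ are independent samples of $\mathsf G_\Delta$, and $T_b^*\sim\Nn(X,\sigma^2I/N)$ for $b=1,2$;

(b) $T_1^*$ is independent of $D^*$, and $T_2^*$ is independent of $(D,T_1)$;

(c) $\E\|D-D^*\|^2\le C$ and $\E\|T_b-T_b^*\|^2\le C/N$.
\end{lem}
\begin{proof}
Draw $[A,Y]$ uniformly among the $m'\times(n+k)$ matrices with the observed Gram matrix. It has the law of the data matrix multiplied on the left by an independent Haar orthogonal matrix.

In the original data, the components of the features orthogonal to $X$ are Gaussian and independent of the vectors $(s_i,z_i)\in\R^{2k}$ from \eqref{eq:lin}. Let $\Gamma$ be the sum of the outer products of these vectors. We may therefore write
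\[
A=SX^T+A_\perp,\qquad Y=S+Z,\qquad [S,Z]=H\Gamma^{1/2}.
\]
Here $H$ is a uniform orthonormal $2k$-frame in $\R^{m'}$, the rows of $A_\perp$ are independent $\Nn(0,I_n-XX^T)$, and $H,\Gamma,A_\perp$ are independent. Replacing $\Gamma$ by an independent Wishart matrix $\Gamma^*$, with $m'$ degrees of freedom and scale $\Sigma_0=\operatorname{diag}(I_k,\Delta)$, produces exact samples of $\mathsf G_\Delta$.

Fourth moments are finite, so $\E\|\Gamma-m'\Sigma_0\|^2\le Cm'$. Also
\[
\|\Gamma^{1/2}-(m'\Sigma_0)^{1/2}\|\le\|\Gamma-m'\Sigma_0\|\big/\sqrt{m'\lambda_{\min}(\Sigma_0)} .
\]
Both facts hold for $\Gamma^*$ too. So the two data matrices are at bounded mean squared distance. Let $D$ and $D^*$ be their first $m_1$ rows.

Take two further disjoint blocks of $N$ rows, indexed by $b=1,2$. The entries of $H_b^TH_b$ have the means of $\frac N{m'}I_{2k}$ and variances $O(1/m')$. Since $H$ is independent of $\Gamma$ and $\E\|\Gamma\|^2\le Cm'^2$,
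\begin{equation}\label{eq:block}
\E\big\|N^{-1}[S_b,Z_b]^T[S_b,Z_b]-\Sigma_0\big\|^2\le C/N .
\end{equation}
Replace $Y_b$ by zero unless $Y_b^TY_b\preceq\sigma^2NI_k$. By \eqref{eq:block}, this happens with probability at most $C/N$. With fresh standard Gaussian $n\times k$ matrices $G_b$, put
\[
T_b=N^{-1}\Big(A_b^TY_b+G_b\,(\sigma^2NI_k-Y_b^TY_b)^{1/2}\Big).
\]
Condition on $H,\Gamma,\Gamma^*$ and on all variables of the other blocks. Then $(I_n-XX^T)T_b$ has the fixed law of $\sigma N^{-1/2}(I_n-XX^T)G_b$. With fresh standard Gaussian $k\times k$ matrices $G_b'$, define
\[
T_b^*=X+(I_n-XX^T)T_b+\sigma N^{-1/2}XG_b' .
\]
Then (a) and (b) hold. Finally, $\|T_b-T_b^*\|\le\|X^TT_b-I_k\|+\sigma N^{-1/2}\|G_b'\|$. The matrix $X^TT_b$ equals $S_b^TY_b/N$ plus a term of mean square at most $k^2\sigma^2/N$. So \eqref{eq:block} and the bound on the replacement probability give (c).
\end{proof}

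\subsection{Selecting Among Candidates}
\begin{lem}\label{lem:select}
Fix $X$, $r_0\ge0$, $v>0$ and $\eps\in(0,\frac14)$. Let $\rho$ be a random probability measure with bounded support in $\R^{n\times k}$. Let $T=X+b+\xi$, where $\xi\sim\Nn(0,vI)$ is independent of $\rho$ and $b$ is an arbitrary random matrix. Put $\tau=\eps/(2v)$, and let $\widetilde X$ be the mean of $\widehat\rho(dW)\propto e^{-\tau\|W-T\|^2}\rho(dW)$. If $\mathcal B=\{W:\|W-X\|^2\le r_0\}$ and $\Lambda=-\log\rho(\mathcal B)$, then
\[
\E\Big(\|\widetilde X-X\|^2-\frac{1+2\eps}{1-2\eps}\,r_0\Big)_+\le C\big(v+v\,\E\Lambda+\E\|b\|^2\big).
\]
\end{lem}
\begin{proof}
Write $\cdot$ for the Frobenius inner product and $e(W)=\|W-X\|^2$. Then $d\widehat\rho=e^hd\rho/\mathcal Z$, where $h=-\tau e+2\tau(W-X)\cdot(b+\xi)$ and $\mathcal Z=\int e^hd\rho$. We use $2|(W-X)\cdot b|\le\eps e+\|b\|^2/\eps$ twice.

First, by Jensen's inequality,
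\[
\tau(1-2\eps)\int e\,d\widehat\rho\le\log\Theta+\tau\|b\|^2/\eps-\log\mathcal Z,\qquad \Theta:=\int\exp\big(-\tau\eps e+2\tau(W-X)\cdot\xi\big)\,d\rho .
\]
The choice of $\tau$ gives $\E\Theta=1$.

Second, let $\bar W$ be the mean of $\rho$ conditioned on $\mathcal B$. Restricting $\mathcal Z$ to $\mathcal B$ and using Jensen again,
\[
\log\mathcal Z\ge-\Lambda-\tau(1+\eps)r_0-\tau\|b\|^2/\eps+2\tau(\bar W-X)\cdot\xi .
\]
Since $\|\bar W-X\|^2\le r_0$, we have $2|(\bar W-X)\cdot\xi|\le\eps r_0+v\zeta^2/\eps$ for a standard normal $\zeta$. Combining these bounds with $\|\widetilde X-X\|^2\le\int e\,d\widehat\rho$ and $\log\Theta\le\Theta$ gives
\[
(1-2\eps)\|\widetilde X-X\|^2\le(1+2\eps)r_0+\frac{2\|b\|^2+v\zeta^2}\eps+\frac{\Lambda+\Theta}\tau .
\]
The last two terms are non-negative, and taking expectations proves the lemma.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:two}}
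An estimator may ignore samples, so we can increase $m$ until $m'<(\kappa+\eps)(m+1)$. We may also assume that $m$ exceeds a constant, since otherwise $\widetilde X=0$ works. Put
\[
\kappa'=\kappa+\eps/2,\qquad m_1=\lceil\kappa'm\rceil,\qquad N=\lfloor\eps m/5\rfloor,\qquad t=N/(6\sigma^2).
\]
Then $m_1+2N\le m'$. Choose $\theta\in(0,1)$ so small that $\Delta_\theta:=(\Delta+2\theta I_k)/(1-\theta)$ satisfies $\lambda_{\max}(J\Delta_\theta)<\kappa'$. Let $\eps'\in(0,\eps/4)$ be a small constant with $t\ge\eps'm_1$ and $N\ge\eps'm'$.

\medskip\noindent\textbf{Step 1: a Gaussian estimator.} Erase each label of $P$ independently with probability $1-1/\kappa'$. Coding a kept label as $(1,y)$ and an erased one as $0$ gives a regular link with Fisher information $J/\kappa'\prec\Delta_\theta^{-1}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So $m_1$ samples of the erased link reach $r$ with probability $\eps/2$. Proposition \ref{prop:many} gives an estimator $X^{\mathsf G}$, based on $m_1$ samples of $\mathsf G_{\Delta_\theta}$ and on $U_{3t}$, whose risk on $\Kc$ is at most
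\[
r'(X):=(1+\eps')^2r(X)+C/m .
\]

\medskip\noindent\textbf{Step 2: candidates.} For an input $z=([A,Y],T)$, draw independent standard Gaussian matrices $G,G',G''$ and form
\[
\widetilde A=\sqrt{1-\theta}\,A+\sqrt\theta\,G,\qquad \widetilde Y=\frac{Y+\sqrt\theta\,G'}{\sqrt{1-\theta}},\qquad \widetilde U=3t\Big(T+\frac{\sigma G''}{\sqrt N}\Big).
\]
Let $\rho_z$ be the law of $X^{\mathsf G}(\widetilde A,\widetilde Y,\widetilde U)$. Measure distances between inputs $z=(D,T)$ by $d(z,z')^2=\|D-D'\|^2+N\|T-T'\|^2$. The noisy inputs for $z$ and $z'$ are Gaussian translates, with $1+\chi^2\le e^{Cd(z,z')^2}$. By Cauchy--Schwarz, for every Borel set $\mathcal B$,
\begin{equation}\label{eq:harnack}
\rho_z(\mathcal B)\ge\rho_{z'}(\mathcal B)^2\,e^{-Cd(z,z')^2}.
\end{equation}

Fix $X\in\Kc$, and take $z=(D,T_1)$ and $z^*=(D^*,T_1^*)$ from Lemma \ref{lem:sim}. For the input $z^*$ we have $A=\sqrt{1-\theta}\,\widetilde A+\sqrt\theta\,A'$, with $A'$ standard Gaussian and independent of $\widetilde A$. Since $X^TX=I_k$, the pair $(\widetilde A,\widetilde Y)$ is then an exact sample of $\mathsf G_{\Delta_\theta}$. Also, $\widetilde U$ is an independent copy of $U_{3t}$.

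Let $\mathcal B=\{W:\|W-X\|^2\le(1+\eps')r'(X)\}$. By Markov's inequality, $\E\rho_{z^*}(\mathcal B)\ge\eps'/2$. Therefore the set $\mathcal G=\{z':\rho_{z'}(\mathcal B)\ge\eps'/4\}$ contains $z^*$ with probability at least $\eps'/4$.

In the metric $d$, the vector $z^*$ is Gaussian with covariance of operator norm at most $C$. The Gaussian Poincar\'e inequality gives $\Var d(z^*,\mathcal G)\le C$. This distance vanishes with probability at least $\eps'/4$, so $\E d(z^*,\mathcal G)^2\le4C/\eps'$. By Lemma \ref{lem:sim}(c), $\E d(z,\mathcal G)^2\le C$ as well. Now \eqref{eq:harnack} yields
\[
\E[-\log\rho_z(\mathcal B)]\le2\log(4/\eps')+C\,\E d(z,\mathcal G)^2\le C .
\]

\medskip\noindent\textbf{Step 3: selection.} Apply Lemma \ref{lem:select} with accuracy $\eps'$ and
\[
\rho=\rho_z,\qquad T=T_2,\qquad \xi=T_2^*-X,\qquad b=T_2-T_2^*,\qquad v=\sigma^2/N .
\]
The resulting estimator is computed from \eqref{eq:gram} and independent randomness, without knowledge of $X$. It satisfies
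\[
\E_X\Big(\|\widetilde X-X\|^2-\frac{(1+2\eps')(1+\eps')^3}{1-2\eps'}\,r(X)\Big)_+\le\frac Cm .
\]
For small $\eps'$ this implies \eqref{eq:main}. The left side is convex in $\widetilde X$, so averaging over the auxiliary randomness gives a deterministic function of \eqref{eq:gram} with the same guarantee. \qed

\section{Optimality of $\kappa$: Proof of Theorem \ref{thm:sharp}}
Choose a unit vector $v\in\R^k$ with $\alpha:=v^TJv=\kappa\,v^T\Delta^{-1}v$. Let $n=k+d$, and let $X_0$ consist of the first $k$ coordinate vectors. For $\vartheta\in\R^d$ with $\|\vartheta\|<1$, put
\[
x_\vartheta=\big(\sqrt{1-\|\vartheta\|^2}\,v,\ \vartheta\big),\qquad X_\vartheta=X_0(I_k-vv^T)+x_\vartheta v^T\in\St_n .
\]
Let $\Kc=\{X_\vartheta:\|\vartheta\|\le b/\sqrt m\}$. We fix $d$, then $b$, and then let $m\to\infty$.

The vector $e_j=\partial x_\vartheta/\partial\vartheta_j$ satisfies $X_\vartheta^Te_j=0$, and $\|e_j\|\to1$ uniformly on $\Kc$. The map $s\mapsto\sqrt{p_s}$ is Lipschitz and almost everywhere differentiable. By dominated convergence, the model is therefore differentiable in quadratic mean at every $\vartheta$. Its score for $\vartheta_j$ is $u^TAe_j$, where $A$ is the feature matrix and $u_i=v^T\ell_{X_\vartheta^Ta_i}(y_i)$.

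\medskip\noindent\textbf{All estimators.} At $\vartheta=0$ the information per sample is $\alpha I_d$. Let $\widehat\vartheta$ be the score at $0$ divided by $m\alpha$, and let $\widehat X=X_0+(0,\widehat\vartheta)v^T$. By local asymptotic normality and Le Cam's third lemma \cite[Theorem 7.2 and Example 6.7]{vdV}, $m\alpha\|\widehat X-X_\vartheta\|^2$ converges in law to $\chi^2_d$ along every sequence of signals in $\Kc$. The median of $\chi_d^2$ is less than $d$. So for large $m$, the constant $r=d/(m\alpha)$ is reached with probability $1/2$.

\medskip\noindent\textbf{Square-loss estimators.} Take $m'=\lceil Rm\rceil$ samples. The law of \eqref{eq:gram} is differentiable in quadratic mean, and its score is the conditional expectation of the full score \cite{LY}. Let $\Pi$ be the projection of $\R^{m'}$ onto the span of the columns of $AX_\vartheta$ and of the label matrix. Given these two matrices, the map $A\mapsto(2\Pi-I)A$ preserves both the law of $A$ and the statistics \eqref{eq:gram}. So $u^TAe_j$ and $u^T\Pi Ae_j$ have the same conditional expectation given \eqref{eq:gram}. The information of \eqref{eq:gram} for $\vartheta_j$ is thus at most
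\[
\E(u^T\Pi Ae_j)^2=\|e_j\|^2\,\E\|\Pi u\|^2 .
\]
By the law of large numbers and \eqref{eq:proj}, $\|\Pi u\|^2/m'\to v^T\Delta^{-1}v=\alpha/\kappa$. The means converge too, because $\|u\|^2/m'$ is uniformly integrable.

Put on $\vartheta$ a fixed smooth prior on the unit ball with finite Fisher information, rescaled to radius $b/\sqrt m$. The van Trees inequality \cite{GS} bounds the Bayes risk of each coordinate below by the reciprocal of the sum of the model and prior informations. Hence every square-loss estimator satisfies
\[
\sup_{X\in\Kc}\E_X\|\widetilde X-X\|^2\ge\frac d{m\big(R\alpha/\kappa+C_d/b^2+o(1)\big)},
\]
where $C_d$ depends only on $d$. On the other hand, \eqref{eq:main} would bound the left side by $(1+\eps)d/(m\alpha)+C/m$. Since $\kappa/R>1+\eps$, this is impossible once $d$, then $b$, then $m$ are large. \qed

\section{Proofs for Sections \ref{sec:lin} and \ref{sec:bin}}\label{app:ex}

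\subsection{Regularity of the Examples}
Suppose $|\log(p_s/p_{s'})|\le\delta$. The likelihood ratio has mean one and lies in $[e^{-\delta},e^\delta]$, so $1+\chi^2\le2\cosh\delta-1\le e^{\delta^2}$. This gives Assumption \ref{ass:reg}(i) for noise with a Lipschitz log-density and for the logistic and softmax links. For Gaussian noise it is a direct computation, and for the probit link it follows by data processing. Part (ii) holds for additive noise because $\int\phi\,dP_s=\E\phi(s+Z)$. For the other examples, the class probabilities have bounded derivatives of all orders.

\subsection{Proof of Corollary \ref{cor:bin}}
Let $\eps'$ be small compared with $\eps$. We may assume $m$ is large. Let $\widehat u=\widehat w/\|\widehat w\|$, or any unit vector if $\widehat w=0$. From $N=\lceil\eps'm\rceil$ further samples, form $T=(N\nu)^{-1}\sum_iy_ia_i$ and $\widehat x=\widehat u\,\widehat u^TT$. Then
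\[
\|\widehat x-x_0\|^2=1-\operatorname{corr}(\widehat u)^2+\big(\widehat u^T(T-x_0)\big)^2 .
\]
Given $\widehat u$, the last term has mean at most $1/(N\nu^2)$. Conversely, $1-\operatorname{corr}(w)^2\le\|w-x_0\|^2$ for all $w$. Part (a) follows from Corollary \ref{cor:risk} applied to $\widehat x$ with accuracy $\eps'$.

For (b), $\Ec(w)$ depends only on $c=w^Tx_0/\|w\|$, and it equals $1/2$ at $c=0$. Gaussian interpolation gives
\[
\frac{d\Ec}{dc}=-\sqrt{2/\pi}\;\E f'\big(\sqrt{1-c^2}\,S\big),
\]
which is continuous and strictly negative on $[-1,1]$. So for $c\ge0$ we can write $\Ec-\Ec_0=e(1-c^2)$, where $e(0)=0$ and $e$ has a continuous positive derivative on $[0,1)$.

Put $r=e^{-1}\circ u$. By hypothesis, $r\le r_1$ for some $r_1=r_1(\eps)<1$, and hence $r\le C_1u$. The estimator $\widehat x$ reaches $r+2/(N\nu^2)$ with probability $\eps/2$. For every $w$,
\[
\Ec(w)-\Ec_0\le u(x_0)+C_2\big(\|w-x_0\|^2-r(x_0)\big)_+ .
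\]
Indeed, if $\|w-x_0\|^2\le(1+r_1)/2$, then $c>0$ and we use the Lipschitz bound on $e$. Otherwise we use $\Ec\le1$. The constants $C_1,C_2$ do not depend on $\eps'$. Theorem \ref{thm:main} with accuracy $\eps'$ now gives $\E\,\Ec(\widetilde w)-\Ec_0\le(1+C_1C_2\eps')u(x_0)+C/m$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}
The score is $\ell=\gamma F^T(Y-q(S))$. By symmetry, $\Sigma=I_K/K$ and $\E[\operatorname{diag}(q)-qq^T]=c\,(I_K-\mathbf 1\mathbf 1^T/K)$. Hence $J=\gamma^2cI_k$, $\nu=\E[\ell Y^T]=\gamma cF^T$ and $Q=K\gamma^2c^2I_k$. We have $Q\prec I_k$, because no nonzero linear function of $S$ is a function of the discrete label. So \eqref{eq:kappa} gives the formula for $\kappa$.

The logits sum to zero, so the softmax denominator is at least $K$. Each logit is centered Gaussian with variance at most $\gamma^2$. Hence $\E\|q(S)\|^2\le e^{2\gamma^2}/K$. Inserting this in $\kappa\le1/(Kc)$ proves the bound. \qed

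\end{document}
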